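# A stable "Push-the-Error" algorithm for near-best nonlinear n-term approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stability of nonlinear $n$-term approximation in the uniform norm from the scaling functions of a multiresolution analysis $(V_m)$, in the framework of Dahmen and Petrushev. Their "Push-the-Error" algorithm attains the rates of best $n$-term approximation, but its output can jump under arbitrarily small perturbations. We construct a version that is continuous and near best for every continuous function: it uses $O(n)$ terms, and its error is at most a constant times the best $n$-term error. Suppose in addition that the spaces contain the constants and that the scaling functions satisfy a Dini condition. Then, for any fixed $k$, the Lipschitz constant on $V_M$ can be kept below a multiple of the $k$-fold iterated logarithm of $M$, uniformly in $n$, using $C_kn$ terms. This is sharp: the Lipschitz constants of every near-best method grow at least like some iterated logarithm, and no such method is uniformly continuous.

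**Key Words:** Uniform norm, multilevel expansions, near-best $n$-term approximation, Lipschitz stability.

**AMS Subject Classification:** 41A15, 41A25, 41A46, 65D15, 05D10.

## 1 Introduction

Multilevel expansions cannot be compressed in the uniform norm by thresholding, since small terms from many levels may accumulate at one point. The "Push-the-Error" algorithm avoids this by passing small terms on to finer levels. It was analyzed for Courant elements in [19], and for a general multiresolution analysis (MRA) by Dahmen and Petrushev [9]. Their main result [9, Theorem 5.5] states that the number $N_f(\varepsilon)$ of terms produced at tolerance $\varepsilon$ satisfies
$$N_{f_0+f_1}\big(c(\varepsilon_0+\varepsilon_1)\big)\le c\big(N_{f_0}(\varepsilon_0)+N_{f_1}(\varepsilon_1)\big).\tag{1.1}$$
From this they bound the error by a K-functional and deduce that all rates of the best $n$-term error $\sigma_n(f)$ are attained [9, Theorems 5.7–5.9].

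In [9], (1.1) is interpreted as a weak form of stability. It controls the number of terms under a perturbation, but not the approximant. Indeed, if $f=t\phi_\theta$ with $\phi_\theta$ a scaling function of level zero, the output jumps from $0$ to $f$ as $t$ passes $\varepsilon$.

Our aim is to obtain stability of the approximant itself and to determine how much of it is possible. Let
$$\lambda_0(t):=1+t,\qquad \lambda_{k+1}(t):=1+\log_2\lambda_k(t),$$
so that $\lambda_k$ behaves like the $k$-fold iterated logarithm. We prove the following.

(i) For every MRA of the type considered in [9] there are continuous maps $G_n$ on $C(\Omega)$ that use $O(n)$ terms and satisfy $\|f-G_nf\|\le c\,\sigma_n(f)$. The underlying algorithm satisfies (1.1) for any number of summands, with the same constants.

(ii) If the MRA contains the constants and satisfies a Dini condition (§2.2), then for each $k$ the maps $G_n$ can be chosen with $C_kn$ terms and with Lipschitz constant at most $C_k\lambda_k(M)$ on $V_M$. Without this condition our bound is $C_k(M+1)\lambda_k(M)$.

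(iii) For every MRA in the framework, any method with the accuracy in (i) has Lipschitz constants on $V_M$ of order at least $\lambda_k(M)$ for some $k$.

Thus (ii) and (iii) identify exactly which growth of the Lipschitz constant is compatible with near-best approximation (Corollary 4.5).

Approximation rates for related systems are studied in [5, 17]. Guarantees for individual functions are known for tree approximation [3, 4] and, with logarithmic losses, for wavelet bases [15]. Continuous and Lipschitz methods have been considered in the theory of widths [10, 11, 7], where the benchmark is the worst case over a class. Livshits [21] constructed continuous almost-best selections for univariate piecewise linear functions with free knots. We know of no earlier bound, upper or lower, of the type (ii) and (iii).

Several of our tools come from elsewhere. Overwriting coefficients level by level in a neighborhood of selected indices is the idea of [19, 9]. Outlier-resistant multiscale transforms appear in [13], our Step 3 is the play operator of hysteresis theory [20], and Lemma 2.1 is a net argument as in [16]. Replacing a line by the scales of its dyadic tree is a device from differential privacy [2, 18, 8]. The lower bound combines a Ramsey argument in the spirit of [1] with a topological one in the spirit of [6, 12].

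Section 2 fixes the setting and introduces nonlinear projectors. Section 3 constructs the weights that replace hard thresholding. Section 4 describes the algorithm and states the main results, which are proved in Section 5. The appendix contains the combinatorial construction behind the weights.

We write $\|\cdot\|_E$ for the supremum norm on $E$, $\|\cdot\|:=\|\cdot\|_\Omega$, $|E|$ for Lebesgue measure, and med for the median of three numbers. Constants $c,c_0,c_1,\dots$ depend only on the MRA, while $C_k$ may also depend on $k$. Both $c$ and $C_k$ may change from line to line. We use the ramps
$$\chi_j(t):=\min\{1,(t-j)_+\},\qquad j=0,1,2.$$

## 2 Preliminaries

### 2.1 Multiresolution analysis

Let $\Omega\subset\mathbb R^d$ be compact, and let $V_0\subset V_1\subset\cdots$ be finite dimensional spaces whose union is dense in $C(\Omega)$. Each $V_m$ has a basis $\{\phi_\theta\}_{\theta\in\Theta_m}$ with $\|\phi_\theta\|=1$ and coefficient functionals $c_\theta$. As in [9], the index $\theta$ also denotes a set containing the support of $\phi_\theta$. Let $\Sigma_n$ consist of the linear combinations of at most $n$ functions $\phi_\theta$, from arbitrary levels. Put
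$$\sigma_n(f):=\inf_{g\in\Sigma_n}\|f-g\|,\qquad E_m(f):=\inf_{v\in V_m}\|f-v\|.$$

Let $\mathcal P_0,\mathcal P_1,\dots$ be nested finite partitions of $\Omega$ into compact connected *cells* of positive measure. Distinct cells of one level overlap in null sets. We write $\mathcal P:=\bigcup_m\mathcal P_m$ and denote levels by $l(\cdot)$. Two cells of one level are adjacent if they intersect, and $\operatorname{dist}$ is the resulting graph distance. It is used only between cells of equal level, and it does not increase on passing to parents.

We assume that the following hold with constants $\nu,D\in\mathbb N$, $\beta\ge1$ and $0<\rho,\delta<1$.

**(A1)** A cell $I$ meets at most $\nu$ cells of its level. It has at most $\nu$ children, each of measure at most $\rho|I|$.

**(A2)** For each $R$ there is $\kappa(R)\in\mathbb N$ such that, if two cells of level $m\ge\kappa(R)$ are within distance $R$, their ancestors of level $m-\kappa(R)$ are within distance $D$.

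**(A3)** Each $\theta\in\Theta_m$ is a union of cells of $\mathcal P_m$, pairwise within distance $D$, and $\phi_\theta$ vanishes on all other cells of $\mathcal P_m$. For $I\in\mathcal P_m$, the set $\Theta(I):=\{\theta\in\Theta_m:I\subset\theta\}$ has between $1$ and $\nu$ elements.

**(A4)** $|c_\theta(v)|\le\beta\|v\|_\theta$ for $\theta\in\Theta_m$, $v\in V_m$. Each $\phi_\eta$, $\eta\in\Theta_{m-1}$, is a linear combination of functions $\phi_\theta$ with $\theta\in\Theta_m$, $\theta\subset\eta$.

**(A5)** $\|v\|_I\le\beta\|v\|_{I\setminus E}$ whenever $v\in V_m$, $E\subset I\in\mathcal P_m$ and $|E|\le\delta|I|$.

These are contained in the standing hypotheses of [9, §§2.1, 2.3]; see in particular (2.7), (2.13), (2.14) and Lemma 2.3 there. The coloring property assumed in [9] is not needed. We extend $c_\theta$ linearly to $C(\Omega)$ so that $|c_\theta(f)|\le\beta\|f\|_\theta$.

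### 2.2 The Dini condition and examples

If $1\in V_0$, put
$$\omega_j:=\sup\{\operatorname{osc}_J\phi_\theta:\ J\in\mathcal P,\ l(J)=l(\theta)+j\},\qquad j\ge0.$$
Otherwise put $\omega_j:=2$. In both cases $(\omega_j)$ is nonincreasing, and
$$\Gamma_M:=1+\sum_{j=0}^{M+1}\omega_j\le 2M+5.$$
We say that the MRA satisfies the *Dini condition* if $\sum_j\omega_j<\infty$. By our convention this includes the requirement $1\in V_0$.

Suppose that $1\in V_0$, that cells of level $m$ have diameter at most $c2^{-m}$, and that $|\phi_\theta(x)-\phi_\theta(y)|\le c(2^m|x-y|)^\alpha$ for $\theta\in\Theta_m$ and some $\alpha>0$. Then $\omega_j\le c2^{-\alpha j}$. This covers the usual MRAs built from dyadic B-splines, box splines, continuous Daubechies functions, or uniformly refined finite elements, provided they reproduce constants up to the boundary.

### 2.3 Geometric prerequisites

A *chain* is a sequence $I_0\supset I_1\supset\cdots$ with $I_m\in\mathcal P_m$. A *segment* is a finite nonempty piece $(I_i,\dots,I_m)$ of a chain. Let $I^*$ be the union of the cells within distance $D$ of $I$. Then $\theta\subset I^*$ for $\theta\in\Theta(I)$, and $I_{m+1}^*\subset I_m^*$ along every chain.

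For $S\subset\mathcal P$, let $\widehat S$ consist of the cells of $S$ and all their ancestors. The set of *crowded* cells is
$$\operatorname{Cr}_R(S):=\{I\in\widehat S:\ 2D<\operatorname{dist}(I,J)\le R\text{ for some }J\in\widehat S\}.$$

**Lemma 2.1.** For finite $S$ we have $\#\operatorname{Cr}_R(S)\le c(R)\,\#S$.

**Proof:** Extend each cell of $S$ to a chain, and let $X$ be the set of these chains. Choose $X_0\subset X_1\subset\dots\subset X$ so that $X_m$ is maximal among the subsets whose cells of level $m$ have mutual distances greater than $D$. This is possible because distances do not decrease with $m$. Put $X_m:=\emptyset$ for $m<0$.

Let $I,J\in\widehat S\cap\mathcal P_m$ satisfy $2D<\operatorname{dist}(I,J)\le R$. They lie within distance $D$ of two distinct chains of $X_m$, and these are within distance $R+2D$ of each other at level $m$. By (A2), one of the two chains does not belong to $X_{m-\kappa}$, where $\kappa:=\kappa(R+2D)$.

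Thus $I$ is within distance $R+D$ of a chain in $X_m\setminus X_{m-\kappa}$. Each chain belongs to such a difference for at most $\kappa$ values of $m$, so (A1) gives the claim. □

### 2.4 Nonlinear projectors

A linear projector generally detects a fine scaling function at every coarser level. We use projectors that ignore one small cluster of cells.

Let $B(J)$ be the union of the cells within distance $2D$ of $J$. Fix $p\in\mathbb N$ with $2\nu^{2D}\rho^p\le\delta$. Let $\theta\in\Theta_m$, and let $J,J'\in\mathcal P_{m+p}$ be contained in $\theta$. By (A1), the set $B(J)\cup B(J')$ covers at most a fraction $\delta$ of any cell of level $m$. By (A4), (A5) and the Hahn–Banach theorem, $c_\theta|_{V_m}$ has a linear extension $c_\theta^{J,J'}$ to $C(\Omega)$ with
$$|c_\theta^{J,J'}(f)|\le\beta^2\|f\|_{\theta\setminus(B(J)\cup B(J'))}.$$
Define $Q_{-1}:=0$ and
$$Q_mf:=\sum_{\theta\in\Theta_m}\Big(\max_J\min_{J'}c_\theta^{J,J'}(f)\Big)\phi_\theta .$$
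Then $Q_m$ is the identity on $V_m$, and with $c_1:=\nu\beta^2$,
$$\|Q_mf-Q_mg\|\le c_1\|f-g\|,\qquad \|f-Q_mf\|\le2c_1E_m(f).\tag{2.1}$$
Moreover, for $v\in V_m$ and any one of the above cells $J_0$,
$$f=v\ \text{ on }\theta\setminus B(J_0)\quad\Longrightarrow\quad c_\theta(Q_mf)=c_\theta(v).\tag{2.2}$$
Indeed, in this case row $J_0$ and column $J_0$ of the matrix $(c_\theta^{J,J'}(f))$ are both constant, with value $c_\theta(v)$.

Call $I\in\mathcal P_m$ *exceptional* for $g$ if $Q_mg-Q_{m-1}g$ does not vanish identically on $I^*$.

**Lemma 2.2.** There is $c_2\in\mathbb N$ such that each $g\in\Sigma_n$ has at most $c_2n$ exceptional cells.

**Proof:** Fix an $n$-term representation of $g$, and let $g_m$ be the sum of its terms of level at most $m$. Let $S$ be the set of cells that make up the $n$ indices, so that $\#S\le cn$. Call $\theta\in\Theta_m$ bad if $c_\theta(Q_mg)\ne c_\theta(g_m)$.

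Suppose that $\theta$ contains no cell of $S$ with level strictly between $m$ and $m+p$. By (A3), $g=g_m$ on $\theta$ outside those cells of $\widehat S\cap\mathcal P_{m+p}$ that lie in $\theta$. If these cells are pairwise within distance $2D$, then $\theta$ is not bad, by (2.2). Otherwise one of them belongs to $\operatorname{Cr}_R(S)$ with $R:=(D+1)\nu^p$. Here we used that cells are connected, so that any two cells of level $m+p$ in $\theta$ are within distance $R$.

By Lemma 2.1, there are therefore at most $cn$ bad indices on all levels together. Now write
$$Q_mg-Q_{m-1}g=(g_m-g_{m-1})+(Q_mg-g_m)-(Q_{m-1}g-g_{m-1}).$$
Over all $m$, the right-hand sides involve at most $cn$ basis functions. Each of them affects a bounded number of sets $I^*$ of the level in question. □

## 3 Weights

We replace the decision to keep or discard an index by a weight in $[0,1]$. The construction is first carried out on the line of levels.

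An *instance* is a function $h$ from the finite nonempty intervals of $\mathbb N_0$ to $[0,1]$. An interval is *free* for $h$ if $h$ vanishes on all its subintervals.

**Theorem 3.1.** For every $k\in\mathbb N_0$ there are a constant $K_k$ and a map $\mathcal W_k$ that assigns to each instance $h$ a function $\mathcal W_kh:\mathbb N_0\to[0,1]$ with the following properties.

(a) If $h(\gamma)=1$, then $\mathcal W_kh(m)=1$ for some $m\in\gamma$.

(b) A free interval contains at most $K_k$ points at which $\mathcal W_kh>0$.

(c) $|\mathcal W_kh(m)-\mathcal W_kh'(m)|\le K_k\lambda_k(m)^3\sup|h-h'|$.

The proof is given in the appendix. We now transfer this result to the tree of cells.

Let $H$ be a function on segments, with values in $[0,6]$, that is *subadditive*: $H(\gamma)\le H(\gamma')+H(\gamma'')$ whenever $\gamma$ is cut into segments $\gamma',\gamma''$. Let $W(I)$ be the supremum of $H$ over the segments that begin at $I$ or at a descendant of $I$. Let $W_2(I)$ be the second largest of the values of $W$ at the children of $I$, counted with multiplicity.

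For each cell $I$ define an instance by
$$h_I([i,m]):=\max_J\chi_2\big(\min\{H(\gamma_{i,J}),W(J)\}\big).$$
Here $J$ runs over the cells of level $m$ that contain $I$ or are contained in $I$, and $\gamma_{i,J}$ is the segment from level $i$ down to $J$. Finally, for fixed $k$, put
$$w(I):=\max\Big\{\chi_1(W_2(I)),\ \min\big\{\chi_2(W(I)),\ \mathcal W_{k+1}h_I(l(I))\big\}\Big\}.\tag{3.1}$$

**Lemma 3.2.**

(a) Every segment with $H(\gamma)=6$ contains a cell with $w=1$.

(b) If a finite set $S\subset\mathcal P$ meets every segment with $H>1$, then $\#\{w>0\}\le C_k\#S$.

(c) If $w'$ is obtained from $H'$, then $|w(I)-w'(I)|\le C_k\lambda_k(l(I))\sup|H-H'|$.

(d) $w(I)=0$ whenever $W(I)\le1$.

**Proof:** Part (d) is clear. Part (c) follows from Theorem 3.1(c), since $\lambda_{k+1}^3\le c\lambda_k$ and all other operations in (3.1) are nonexpansive. For (a) and (b) we use the following consequence of the definition of $h_I$:
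$$h_I=h_{I'}\quad\text{if $I'$ is a child of $I$ and all other children have }W\le2.\tag{3.2}$$

(a) Let $\gamma=(I_i,\dots,I_m)$, and let $l\le m$ be maximal with $W(I_l)\ge3$. The part of $\gamma$ below $I_l$, if there is one, has $H<3$. Hence $H(I_i,\dots,I_l)\ge3$.

If some $I_j$ with $i\le j<l$ has a child other than $I_{j+1}$ with $W>2$, then $w(I_j)=1$. Otherwise, by (3.2), the cells $I_i,\dots,I_l$ share one instance, and it takes the value $1$ on $[i,l]$. Theorem 3.1(a) then gives $j\in[i,l]$ with $w(I_j)=1$.

(b) Cells outside $\widehat S$ have $W\le1$, and hence $w=0$. At most $\#S$ cells have two or more children in $\widehat S$. Remove these cells and the cells of $S$ from $\widehat S$. Each remaining cell has exactly one child in $\widehat S$, so the remaining cells form at most $2\#S$ segments.

On such a segment $W_2\le1$, and by (3.2) all its cells share one instance. The range of levels of the segment is free for this instance. To see this, evaluate the instance at the last cell of the segment and note that every subsegment misses $S$, so has $H\le1$. By Theorem 3.1(b), the segment contains at most $K_{k+1}$ cells with $w>0$. □

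## 4 The stable "Push-the-Error" algorithm

### 4.1 Description of the algorithm

For each cell $I$ fix a continuous function $\psi_I:\Omega\to[0,1]$ that equals $1$ on $I$ and vanishes on the cells at distance greater than $D$ from $I$. If $1\in V_0$, we take
$$\psi_I:=\min\Big\{1,\Big|\sum_{\theta\in\Theta(I)}c_\theta(1)\phi_\theta\Big|\Big\}.$$

For finite $S\subset\mathcal P$, put $S^+:=S\cup\operatorname{Cr}_{5D}(S)$. Let $\Lambda(S)$ be the union of the sets $\Theta(I)$ over all cells $I$ within distance $3D$ of a cell of $S^+$. The set $\Lambda(S)$ increases with $S$, and $\#\Lambda(S)\le c\#S$ by Lemma 2.1.

For a sequence $y=(y_m)$ in $C(\Omega)$, define $g_{-1}:=0$ and
$$g_m:=g_{m-1}+\sum_{\theta\in\Lambda(S)\cap\Theta_m}c_\theta(y_m-g_{m-1})\phi_\theta,\qquad P_Sy:=\lim_m g_m.\tag{4.1}$$
Thus the coefficients indexed by $\Lambda(S)$ are overwritten, and the error in the others is pushed to the next level. The sequence $(g_m)$ is eventually constant, and $P_S$ is linear.

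Fix $k\in\mathbb N_0$. Given $f\in C(\Omega)$ and $\varepsilon>0$, the algorithm proceeds as follows.

**Step 1.** [*Decomposition*] Put $u_m:=Q_mf$ for $m\ge-1$. For a segment $\gamma=(I_i,\dots,I_m)$ put
$$e_f(\gamma):=\|u_m-u_{i-1}\|_{I_m^*}.$$
This function is subadditive because the sets $I_m^*$ are nested.

**Step 2.** [*Weights*] Define $w$ by (3.1) with $H:=\min\{6,e_f/\varepsilon\}$. Put $S_t:=\{I:w(I)>t\}$.

**Step 3.** [*Clamping*] Put $z_{-1}:=0$ and, pointwise on $\Omega$,
$$\zeta_m:=\max_{I\in\mathcal P_m}(2w(I)-1)_+\psi_I,\qquad r_m:=12\varepsilon(1-\zeta_m),$$
$$z_m:=\operatorname{med}(z_{m-1},\,u_m-r_m,\,u_m+r_m).$$

**Step 4.** [*Push the error and average*] With $z:=(z_m)$, output
$$\mathcal A_\varepsilon f:=4\int_0^{1/4}P_{S_t}z\,dt.$$

Let $\tau_f(\varepsilon)$ be the least cardinality of a set of cells that meets all segments with $e_f>\varepsilon$. It is finite because $u_m\to f$ uniformly. By Lemma 3.2(b),
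$$N_f(\varepsilon):=\#\Lambda(S_0)\le C_k\tau_f(\varepsilon).\tag{4.2}$$
Hence the integral in Step 4 is a finite sum, and $\mathcal A_\varepsilon f\in\Sigma_{N_f(\varepsilon)}$. We also set $\mathcal A_0f:=f$.

### 4.2 Error and stability analysis

**Theorem 4.1.** Assume (A1)–(A5), and let $f,f'\in C(\Omega)$.

(a) $\|f-\mathcal A_\varepsilon f\|\le c\varepsilon$.

(b) If $\varepsilon>0$ and $\|f-g\|\le\varepsilon/(2c_1)$ for some $g\in\Sigma_n$, then $N_f(\varepsilon)\le C_kn$.

(c) For all $\varepsilon,\varepsilon'\ge0$ and $M\in\mathbb N_0$,
$$\|\mathcal A_\varepsilon f-\mathcal A_{\varepsilon'}f'\|\le C_k\Gamma_M\lambda_k(M)\big(\|f-f'\|+|\varepsilon-\varepsilon'|\big)+cE_M(f).$$

The proof is given in §5. A first consequence extends (1.1).

**Corollary 4.2.** There is a constant $c_*$ with the following property. If $f=\sum_jf_j$ is a finite or uniformly convergent sum in $C(\Omega)$, $\varepsilon_j>0$, and $c_*\sum_j\varepsilon_j\le\varepsilon<\infty$, then
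$$N_f(\varepsilon)\le C_k\sum_jN_{f_j}(\varepsilon_j).$$

**Proof:** We may assume that the right-hand side is finite. Then $g:=\sum_j\mathcal A_{\varepsilon_j}f_j$ is a finite sum, and $\|f-g\|\le c\sum_j\varepsilon_j$. Apply Theorem 4.1(b). □

Our main result is the $n$-term form of Theorem 4.1.

**Theorem 4.3.** Assume (A1)–(A5). For every $k\in\mathbb N_0$ there are maps $G_n:C(\Omega)\to\Sigma_{C_kn}$, $n\ge1$, such that for all $f,g\in C(\Omega)$ and $M\in\mathbb N_0$,
$$\|f-G_nf\|\le c\,\sigma_n(f),\tag{4.3}$$
$$\|G_nf-G_ng\|\le C_k\Gamma_M\lambda_k(M)\|f-g\|+cE_M(f).\tag{4.4}$$
In particular, the family $(G_n)$ is equicontinuous at every $f\in C(\Omega)$. Under the Dini condition, each $G_n$ is Lipschitz on $V_M$ with constant at most $C_k\lambda_k(M)$.

**Proof:** Put $\varepsilon_n(f):=\inf\{\varepsilon>0:\tau_f(\varepsilon)\le c_2n\}$. By (2.1), $|e_f-e_g|\le2c_1\|f-g\|$, and therefore
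$$|\varepsilon_n(f)-\varepsilon_n(g)|\le2c_1\|f-g\|.$$
A segment with $e_g>0$ contains a cell that is exceptional for $g$. By Lemma 2.2, $\varepsilon_n$ thus vanishes on $\Sigma_n$, and so $\varepsilon_n(f)\le2c_1\sigma_n(f)$.

Define $G_nf:=\mathcal A_{2\varepsilon_n(f)}f$. Then (4.3) and (4.4) follow from Theorem 4.1(a) and (c). If $\varepsilon_n(f)>0$, the number of terms is bounded by (4.2).

If $\varepsilon_n(f)=0$, then at most $c_2n$ one-cell segments have $e_f>0$. By (A4), the differences $u_m-u_{m-1}$ then have at most $\nu c_2n$ nonzero coefficients in total. Hence $G_nf=f\in\Sigma_{\nu c_2n}$. □

In the setting of [9], $\sigma_n(f)\le cK(f,n^{-\alpha})$ for the K-functional used there [9, (4.4)]. So (4.3) yields the conclusions of [9, Theorems 5.7–5.9] for the present algorithm. It is stronger than a K-functional bound: $K(f,n^{-\alpha})\ge n^{-\alpha}\|f\|$, whereas $\sigma_n(f)$ may decay arbitrarily fast or vanish.

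### 4.3 The limits of stability

Let $\mathcal K_M\subset V_M$ be the convex hull of $\{\pm\phi_\theta:l(\theta)\le M\}$.

**Theorem 4.4.** Assume (A1)–(A5). There is $c_0>0$ with the following property. For every $n\ge1$ there are $k$ and $M_0$ such that, if $M\ge M_0$ and a map $G:\mathcal K_M\to\Sigma_n$ satisfies $\|f-Gf\|\le c_0$ on $\mathcal K_M$, then some $f,g\in\mathcal K_M$ satisfy
$$\|f-g\|\le\frac1{\lambda_k(M)},\qquad \|Gf-Gg\|\ge\frac{c_0}{2c_2n}.$$

We shall see in Lemma 5.4 that $\sigma_n(f)\le c/n$ on all the sets $\mathcal K_M$. Hence Theorem 4.4 applies, for large $n$, to any method satisfying (4.3) with $O(n)$ terms. No such method consists of uniformly continuous maps on $C(\Omega)$.

**Corollary 4.5.** Assume (A1)–(A5) and the Dini condition. For a positive sequence $(L_M)$ the following are equivalent.

(i) There is $C\in\mathbb N$ such that, for all $M$ and $n\ge1$, some map $G:V_M\to\Sigma_{Cn}$ satisfies $\|f-Gf\|\le C\sigma_n(f)$ on $V_M$ and has Lipschitz constant at most $CL_M$.

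(ii) $\inf_M L_M/\lambda_k(M)>0$ for some $k$.

The implication (i)⇒(ii) does not require the Dini condition.

**Proof:** Theorem 4.3 gives (ii)⇒(i). Conversely, by Lemma 5.4 we can fix $n$ so that $C\sigma_n(f)\le c_0$ on every $\mathcal K_M$. Now apply Theorem 4.4 with $Cn$ in place of $n$. □

### 4.4 Further observations

For $f\in V_M$ all weights vanish above level $M$, so $\mathcal A_\varepsilon f\in V_M$. The algorithm is more elaborate than that of [9]. We have not tried to optimize its constants, and we make no claim about its operation count. Without the Dini condition, we do not know whether the factor $\Gamma_M$ in (4.4) can be removed.

## 5 Proof of the main results

We begin with the properties of Step 3.

**Lemma 5.1.**

(a) $\|z_m-u_m\|\le12\varepsilon$.

(b) If $\zeta_m(x)=0$, then $z_m(x)=z_{m-1}(x)$.

(c) $\operatorname{osc}_J(z_m-u_m)\le c\varepsilon\omega_j$ for $J\in\mathcal P_{m+j}$, $j\ge0$.

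**Proof:** Part (a) is immediate. Fix a chain, and let $i\le m$ be the last level with $w(I_i)=1$, or $i:=-1$ if there is none. Put $I_{-1}:=\Omega$. Then $z_i=u_i$ on $I_i$, and Lemma 3.2(a) gives
$$\|u_l-u_i\|_{I_l^*}<6\varepsilon,\qquad i<l\le m.\tag{5.1}$$

(b) Take a chain with $x\in I_m$. Since $\zeta_m(x)=0$, we have $i<m$. The value $z_l(x)$ always lies between $z_{l-1}(x)$ and $u_l(x)$. Induction and (5.1) therefore give $|z_l(x)-u_i(x)|\le6\varepsilon$ for $i\le l\le m$. Hence $|z_{m-1}(x)-u_m(x)|\le12\varepsilon=r_m(x)$, which proves (b).

(c) If $1\notin V_0$, this follows from (a). Otherwise take a chain through $J$, and let $i<l\le m$. By (5.1) and (A4), the coefficients of $u_l-u_i$ indexed by $\Theta(I_l)$ are at most $6\beta\varepsilon$ in modulus. Thus $\operatorname{osc}_J(u_l-u_i)\le c\varepsilon\omega_j$. The choice of $\psi_I$ gives $\operatorname{osc}_Jr_l\le c\varepsilon\omega_j$.

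The oscillation of a median is at most the largest oscillation of its arguments. We have $z_i-u_i=0$ on $J$ and
$$z_l-u_i=\operatorname{med}(z_{l-1}-u_i,\ u_l-u_i-r_l,\ u_l-u_i+r_l).$$
Therefore $\operatorname{osc}_J(z_m-u_i)\le c\varepsilon\omega_j$, with a constant independent of $m-i$. Subtracting $u_m-u_i$ gives (c). □

We turn to the operators $P_S$. Fix $x\in\Omega$ and a chain $(I_m)$ whose cells all contain $x$. For finite $S$, call a level $m$ *active* if $\Theta(I_m)$ meets $\Lambda(S)$, and *full* if $\Theta(I_m)\subset\Lambda(S)$. Let $q(S)$ be the last full level, or $-1$ if there is none. Put
$$X(S):=\Lambda(S)\cap\bigcup_{m>q(S)}\Theta(I_m).$$
We call $(q(S),X(S))$ the *state* of $S$ at $x$. Let $\kappa:=\kappa(4D)$ and $V_{-1}:=\{0\}$.

**Lemma 5.2.** There are at most $\kappa$ active levels above $q(S)$, and so $\#X(S)\le\kappa\nu$. The value $P_Sy(x)$ depends on $S$ only through its state. For every $v\in V_{q(S)}$,
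$$|P_Sy(x)-v(x)|\le c\sup_{m\ge\max\{q(S),0\}}\|y_m-v\|_{I_m^*}.\tag{5.2}$$
In particular, $\|P_Sy\|\le c\sup_m\|y_m\|$.

**Proof:** Suppose that $m$ and $m'\ge m+\kappa$ are active. We show that $m$ is full. The cells $I_m$ and $I_{m'}$ are within distance $4D$ of cells $K$ and $K'$ of $S^+\subset\widehat S$, respectively. By (A2), the ancestor $J\in\widehat S$ of $K'$ at level $m$ is within distance $D$ of $I_m$.

If $\operatorname{dist}(J,K)\le2D$, then $\operatorname{dist}(I_m,K)\le3D$. Otherwise $2D<\operatorname{dist}(J,K)\le5D$, and so $J\in S^+$. In both cases $m$ is full. It follows that the active levels above $q:=q(S)$ lie among $\kappa$ consecutive levels.

Let $\eta\in\Theta_l$ and $\theta\in\Theta(I_m)$ with $l\le m$. By (A4), $c_\theta(\phi_\eta)=0$ unless $\eta\in\Theta(I_l)$. Hence the coefficients of the function $g_m$ in (4.1) indexed by $\Theta(I_m)$ evolve independently of all others. At level $q$ they equal those of $y_q$. Thus the state determines $P_Sy(x)$.

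For $g\in V_m$ put $|g|_m:=\max_{\theta\in\Theta(I_m)}|c_\theta(g)|$, and put $|0|_{-1}:=0$. By the preceding paragraph, $|g|_m\le\nu\beta|g|_l$ for $g\in V_l$, $l\le m$. Let $A$ be the supremum in (5.2). Then $|g_q-v|_q\le\beta A$. If $l\ge q$ and $m$ is the first active level after $l$, then
$$|g_m-v|_m\le\max\{\beta A,\ \nu\beta|g_l-v|_l\}.$$
At most $\kappa$ such steps lead to the last active level, after which $g_m(x)$ no longer changes. This proves (5.2). □

By Lemma 5.1(b), the sequence $(z_m)$ is eventually equal to a function $z_\infty$. By Lemma 5.1(a), $\|f-z_\infty\|\le12\varepsilon$.

**Lemma 5.3.** Let $q_0:=q(S_{1/2})$. For every finite $S\supset S_{1/2}$,
$$|P_Sz(x)-z_\infty(x)|\le c\varepsilon\,\omega_{q(S)-q_0}.$$

**Proof:** If $m>q_0$, no cell of $S_{1/2}$ is within distance $3D$ of $I_m$. Hence $\zeta_m=0$ on $I_m^*$. By Lemma 5.1(b) and the nestedness of these sets, $z_m=z_{q_0}$ on $I_m^*$ for all $m\ge q_0$. In particular, $z_\infty(x)=z_{q_0}(x)$. Note also that $q(S)\ge q_0$.

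If $q_0=-1$, then (5.2) with $v=0$ gives $P_Sz(x)=0=z_\infty(x)$. Let $q_0\ge0$. If $1\notin V_0$, use (5.2) with $v=u_{q_0}$, together with Lemma 5.1(a).

If $1\in V_0$, let $v\in V_{q_0}$ be $u_{q_0}$ plus the constant $(z_{q_0}-u_{q_0})(x)$. Then $v(x)=z_\infty(x)$. Every point of $I^*_{q(S)}$ is joined to $x$ by at most $D+1$ successively adjacent cells of level $q(S)$. Lemma 5.1(c) therefore gives
$$\|z_{q_0}-v\|_{I^*_{q(S)}}\le c\varepsilon\,\omega_{q(S)-q_0},$$
and (5.2) applies. □

**Proof of Theorem 4.1:** (a) Lemma 5.3 gives $\|f-P_{S_t}z\|\le c\varepsilon$ for $0<t<1/4$. Now integrate in $t$.

(b) We have $e_f\le e_g+\varepsilon$. So every segment with $e_f>\varepsilon$ contains a cell that is exceptional for $g$. Lemma 2.2 gives $\tau_f(\varepsilon)\le c_2n$, and (4.2) gives the claim.

(c) Put $\Delta:=\|f-f'\|+|\varepsilon-\varepsilon'|$. Primes will denote the objects built from $(f',\varepsilon')$. By (a), the left-hand side of the asserted inequality is at most $c(\varepsilon+\Delta)$. We may therefore assume that
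$$\varepsilon>C_k\lambda_k(M)\Delta+8c_1E_M(f),\tag{5.3}$$
with $C_k$ as large as we need. Then $\varepsilon'\ge\varepsilon/2$ and $4c_1E_M(f')\le\varepsilon/2$.

By (2.1), segments that begin at a level greater than $M$ have $H\le1$ and $H'\le1$. So $w$ and $w'$ vanish on those levels, by Lemma 3.2(d). Furthermore,
$$\sup|H-H'|\le\frac{2c_1\|f-f'\|+6|\varepsilon-\varepsilon'|}{\varepsilon}.$$
Lemma 3.2(c) now gives
$$s:=\sup|w-w'|\le C_k\lambda_k(M)\Delta/\varepsilon.\tag{5.4}$$
With a sufficiently large constant in (5.3), we have $s\le1/4$.

The median is nonexpansive in the maximum norm of its arguments. Consequently
$$\sup_m\|z_m-z_m'\|\le\sup_m\big(\|u_m-u'_m\|+\|r_m-r'_m\|\big)\le c(\Delta+\varepsilon s).$$
By Lemma 5.2, $\|P_{S'_t}(z-z')\|\le c(\Delta+\varepsilon s)$ for all $t$. In view of (5.4), it remains to show that for each $x$,
$$\int_0^{1/4}|P_{S_t}z(x)-P_{S'_t}z(x)|\,dt\le c\,\varepsilon s\,\Gamma_M.\tag{5.5}$$

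As $S$ increases, $q(S)$ is nondecreasing, and $X(S)$ is nondecreasing as long as $q(S)$ is constant. So if two nested sets have the same state, every set between them has that state too. Hence $(0,1/2]$ splits into finitely many intervals $Y$ on which the state of $S_t$ is constant. Let $q_Y\in[q_0,M]$ be the first component of that state. By Lemma 5.2, each value of $q_Y$ occurs for at most $\kappa\nu+1$ intervals.

Let $0<t<1/4$, and let $Y$ be the interval containing $t+s$. Both $S_t$ and $S'_t$ contain $S_{t+s}$, which contains $S_{1/2}$. By Lemma 5.3 and the monotonicity of $(\omega_j)$, the integrand in (5.5) is at most $c\varepsilon\,\omega_{q_Y-q_0}$.

If $t+s>\inf Y+2s$, then $t-s\in Y$ as well. Both $S_t$ and $S'_t$ lie between $S_{t+s}$ and $S_{t-s}$, so they have the same state, and the integrand is zero. Thus each $Y$ contributes at most $c\varepsilon s\,\omega_{q_Y-q_0}$ to the integral. Summing over $Y$ gives (5.5). □

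The next estimate is a special case of the Jackson inequality [9, Theorem 4.1]. We include a proof under (A1)–(A5).

**Lemma 5.4.** If $f\in\mathcal K_M$, then $\sigma_n(f)\le c/n$, with $c$ independent of $M$.

**Proof:** The proofs of (4.2) and Theorem 4.1(a) use only that $u_{-1}=0$, $u_m\in V_m$, and $u_m\to f$ uniformly. Write $f=\sum a_\theta\phi_\theta$ with $\sum|a_\theta|\le1$. Run the algorithm with $k=0$, taking for $u_m$ the sum of the terms of level at most $m$. The values of $e_f$ on all one-cell segments then add up to at most $c$.

Among the segments with $e_f>\varepsilon$ that contain no cell chosen so far, select one whose first cell has maximal level, and choose that cell. Repeat this as long as possible. The selected segments are disjoint, so subadditivity gives $\tau_f(\varepsilon)\le c/\varepsilon$. We obtain an approximant with at most $c/\varepsilon$ terms and error at most $c\varepsilon$. □

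**Proof of Theorem 4.4:** We use Sperner's lemma and the following form of the Erdős–Rado theorem [14]. For each $r$ there is $C(r)$ such that, if the $r$-element subsets of a set are colored with $N$ colors and the cardinality of the set exceeds the $r$-fold iterated exponential of $C(r)N$, then some $r+1$ elements have all their $r$-element subsets of one color.

*Test functions.* Fix a chain $(I_m)$ and a point $x_0\in\bigcap_mI_m$. By density, there are $m_0$ and $v\in V_{m_0}$ with $\|v-1\|\le1/2$. By (A3) and (A4), for every $m\ge m_0$ some $\theta\in\Theta(I_m)$ satisfies
$$|\phi_\theta(x_0)|\ge a:=1/(3\nu\beta).$$
Put $m_j:=m_0+jp$ and $T:=\lfloor(M-m_0)/p\rfloor$. For $1\le j\le T$, choose such an index $\theta_j$ at level $m_j$ and set $\varphi_j:=a\phi_{\theta_j}/\phi_{\theta_j}(x_0)$.

For a probability vector $\mu$ on $\{1,\dots,T\}$ let $f_\mu:=\sum_j\mu_j\varphi_j\in\mathcal K_M$. Then $\|f_\mu-f_{\mu'}\|\le\|\mu-\mu'\|_1$. If $i>j$, the function $\varphi_i$ vanishes outside $I^*_{m_j+p}\subset B(I_{m_j+p})$. Hence (2.2) gives
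$$Q_{m_j}f_\mu(x_0)=a(\mu_1+\dots+\mu_j),\qquad 0\le j\le T.$$

*A selector.* Put $c_0:=a/(4c_1)$ and $K:=c_2n$. Suppose that for some $0<t\le1$,
$$\|f-g\|\le t\ \Longrightarrow\ \|Gf-Gg\|<\frac{c_0}{2K}\qquad(f,g\in\mathcal K_M).\tag{5.6}$$
Define
$$F_j(\mu):=\operatorname{med}\big(\tfrac14,\ a^{-1}Q_{m_j}(Gf_\mu)(x_0),\ \tfrac34\big),\qquad \pi_j(\mu):=\big(F_j(\mu)-F_{j-1}(\mu)\big)_+.$$
By (2.1), $F_j(\mu)=1/4$ for $j<\min\operatorname{supp}\mu$, and $F_j(\mu)=3/4$ for $j\ge\max\operatorname{supp}\mu$. By Lemma 2.2, at most $K$ of the numbers $\pi_j(\mu)$ are nonzero. We can therefore choose an index $\xi(\mu)$ with
$$\pi_{\xi(\mu)}(\mu)\ge\frac1{2K},\qquad \min\operatorname{supp}\mu\le\xi(\mu)\le\max\operatorname{supp}\mu.$$
If $\|\mu-\mu'\|_1\le t$, then (5.6) and (2.1) give $|\pi_j(\mu)-\pi_j(\mu')|<1/(4K)$ for all $j$. In particular, $\pi_{\xi(\mu')}(\mu)>0$. Consequently,
$$\xi\text{ takes at most $K$ values on any set of $\ell_1$-diameter at most }t.\tag{5.7}$$

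*A coloring.* Triangulate the simplex of probability vectors $\alpha=(\alpha_0,\dots,\alpha_K)$ into simplices of $\ell_1$-diameter at most $t$, with vertex set $Z$ satisfying $\#Z\le C(K)t^{-K}$. Let $r:=2K+1$. For a tuple $\mathbf j=(j_1<\dots<j_r)$ in $\{1,\dots,T\}$ and $\alpha\in Z$, let $\mu(\mathbf j,\alpha)$ have mass $\alpha_i$ at $j_{2i+1}$, $0\le i\le K$. Color $\mathbf j$ by the function
$$Z\ni\alpha\longmapsto\max\{i:\ j_i\le\xi(\mu(\mathbf j,\alpha))\}\in\{1,\dots,r\}.$$
There are at most $r^{\#Z}$ colors.

Suppose that all $r$-element subsets of $y_1<\dots<y_{r+1}$ have the same color $\iota$. We claim that
$$\alpha_{\lfloor\iota(\alpha)/2\rfloor}>0\qquad\text{for all }\alpha\in Z.\tag{5.8}$$
Let $i:=\iota(\alpha)$. If $i=r$, the claim follows from $\xi(\mu)\le\max\operatorname{supp}\mu$.

If $i<r$ and (5.8) fails, then positions $i$ and $i+1$ of the tuple carry no mass. The two tuples obtained by omitting $y_{i+2}$ and by omitting $y_i$ agree in all other positions, so they give the same $\mu$. The first tuple yields $\xi(\mu)<y_{i+1}$, and the second yields $\xi(\mu)\ge y_{i+1}$. This contradiction proves (5.8).

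By (5.8), $\alpha\mapsto\lfloor\iota(\alpha)/2\rfloor$ is a Sperner labeling. Some simplex of the triangulation therefore has $K+1$ vertices with distinct labels. For the tuple $\mathbf j=(y_1,\dots,y_r)$, these vertices give $K+1$ distinct values of $\xi$, contrary to (5.7).

Hence no such $y_1,\dots,y_{r+1}$ exist. The Erdős–Rado theorem now gives
$$\lambda_{r+1}(M)\le Ct^{-K},$$
where $C$ depends only on $n$ and the MRA. For $t=1/\lambda_{r+2}(M)$ this is false when $M$ is large. So (5.6) fails for this $t$, and the theorem holds with $k=r+2$. □

## 6 Appendix

**Proof of Theorem 3.1:** We use induction on $k$.

**The case $k=0$.** Let $U(m)$ be the maximum of $\sum_ih(\gamma_i)$ over all families of disjoint intervals $\gamma_i\subset[0,m]$, and let $U(-1):=0$. The function $\Psi(m):=U(m)-1/(m+2)$ is strictly increasing. Let $d_m$ be the distance from the real interval $[\Psi(m-1),\Psi(m)]$ to $\mathbb Z$, and put
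$$\mathcal W_0h(m):=\big(1-(m+3)^2d_m\big)_+.$$

If $h([i,m])=1$, then $\Psi(m)-\Psi(i-1)\ge1$, which gives (a). Since $U(m)$ changes by at most $(m+1)\sup|h-h'|$, property (c) holds with constant $9$.

If $[i,j]$ is free, then $U(j)\le U(i-1)+1$, because at most one interval of a disjoint family contains both $i-1$ and $i$. So $\Psi(j)-\Psi(i-1)<2$, and at most three integers can be responsible for positive weights in $[i,j]$. Suppose that one integer $b$ is responsible for both $m$ and $m'>m$. The increments of $-1/(m+2)$ give
$$\Psi(m'-2)<b<\Psi(m+1),$$
and hence $m'\le m+2$. Thus (b) holds with $K_0=9$.

**From $k$ to $k+1$: the construction.** For an interval $E$ put
$$\bar h(E):=5\max_{\gamma\subset E}h(\gamma).$$
A dyadic interval $E=\{i2^j,\dots,(i+1)2^j-1\}$ has scale $j(E):=j$. If $j\ge1$, it has left and right halves $E_-,E_+$, and *middle points* $\max E_-$ and $\min E_+$. Let $E^j(x)$ be the dyadic interval of scale $j$ that contains $x$.

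For dyadic $E\subset F$, put $y(E,F):=0$ if $j(E)=0$, and otherwise
$$y(E,F):=\max\Big\{\bar h(F)-\max\{\bar h(E_-),\bar h(E_+)\},\ \ \bar h([\min E_+,\max F])-\bar h(E_+)\Big\}.$$

We attach to every dyadic $E$ an instance $h_E$ on the line of scales. For single points put
$$h_{\{x\}}([i,j]):=\chi_1\big(y(E^i(x),E^{j+1}(x))\big).$$
For $j(E)\ge1$ put $\vartheta:=\chi_1(\bar h(E_+))$ and
$$h_E:=\max\big\{\min\{h_{E_-},2-2\vartheta\},\ \min\{h_{E_+},2\vartheta\}\big\}.$$
Then
$$h_E=h_{E_-}\ \text{ if }\bar h(E_+)\le1,\qquad h_E=h_{E_+}\ \text{ if }\bar h(E_+)\ge2.\tag{6.1}$$
Wherever $h_{E_-}$ and $h_{E_+}$ agree, $h_E$ agrees with both. Induction on the scale gives
$$h_E([i,j])=h_{\{x\}}([i,j])\quad\text{for }x\in E,\ i\ge j(E),\tag{6.2}$$
$$\sup|h_E-h'_E|\le10\sup|h-h'|.\tag{6.3}$$

Put $\mathcal W_{k+1}h(0):=1$. For $m\ge1$, let $\mathcal W_{k+1}h(m)$ be the largest weight that $m$ receives under the following rules.

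**(R1)** The point $m$ receives $\chi_2(\bar h(\{m\}))$.

**(R2)** Both middle points of each dyadic $E$ with $j(E)\ge1$ receive the two weights
$$\chi_0\big(\min\{\bar h(E_-),\bar h(E_+)\}\big)\quad\text{and}\quad\chi_1\big(\bar h(E)-\max\{\bar h(E_-),\bar h(E_+)\}\big).$$

**(R3)** For each dyadic $E$, the point $\max E$ receives $\min\{\chi_2(\bar h(E)),\ \mathcal W_kh_E(j(E))\}$.

**(R4)** The mirror image of (R3) is applied to $\min E$. That is, left and right are interchanged throughout the definitions of $y$ and $h_E$.

**Proof of (c).** If $m\ge1$ is an endpoint of a dyadic interval $E$, then $j(E)\le\log_2(1+m)$. Since $\lambda_k(\log_2(1+m))=\lambda_{k+1}(m)$, property (c) follows from (6.3) and the induction hypothesis.

**Proof of (a).** Let $h(\gamma)=1$, and let $F$ be the smallest dyadic interval containing $\gamma$. Then $\bar h(F)=5$. If $F$ is a single point, we are done by (R1).

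Otherwise both middle points of $F$ lie in $\gamma$. If both halves of $F$ have $\bar h<3$, then (R2) gives these points weight one. By symmetry, we may thus assume that $\bar h(F_-)\ge3$.

Starting from $E=F_-$, we descend through dyadic intervals while maintaining
$$\bar h(E)\ge3,\qquad \max E\in\gamma,\qquad h_E=h_{F_-}.$$
If $E$ is a single point, (R1) finishes the proof. Otherwise there are three cases.

*Case 1:* $\bar h(E_+)\ge3$. We pass to $E_+$, using (6.1).

*Case 2:* $\bar h(E_+)<3$, $\bar h(E_-)\ge3$, and $\max E_-\in\gamma$. If $\bar h(E_+)\ge1$, then (R2) gives $\max E_-$ weight one, and we are done. Otherwise we pass to $E_-$, using (6.1).

*Case 3:* $\bar h(E_+)<3$, and either $\bar h(E_-)<3$ or $\max E_-\notin\gamma$. The second alternative implies $\gamma\subset[\min E_+,\max F]$. Under either alternative $y(E,F)\ge2$, so (6.2) gives
$$h_{F_-}([j(E),j(F)-1])=1.$$
By the induction hypothesis, $\mathcal W_kh_{F_-}(j)=1$ for some $j$ in this range. Rule (R3) gives weight one to the right endpoint of the interval of scale $j$ visited in the descent, and this endpoint lies in $\gamma$.

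**Proof of (b).** Let $Y$ be a free interval. At the cost of one point, we may assume that $0\notin Y$. Rule (R1) gives no positive weight in $Y$.

Consider the first weight in (R2). If two distinct dyadic intervals both have a middle point in $Y$, then one half of one of them lies between the two midpoints, and hence in $Y$. That half has $\bar h=0$. So at most one interval contributes, and it accounts for at most two points.

If the second weight in (R2) is positive at a point of $Y$, then $E$ meets $Y$ without being contained in it. So $E$ contains $\min Y$ or $\max Y$. Along each of these two nested sequences of dyadic intervals, $\bar h$ can increase by more than $1$ at most four times. This accounts for at most $16$ points.

For (R3), put $x:=\min Y$ and $E^j:=E^j(x)$. An interval $E$ with $\max E\in Y$ and $\bar h(E)>2$ must contain $x$. The intervals with these two properties, if there are any, are therefore the $E^j$ with $j$ in some range $[j_0,j_1]$.

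For $j_0<j\le j_1$, either $E^{j-1}=E^j_+$, or else $E^{j-1}=E^j_-$ and $E^j_+\subset Y$. By (6.1), all the intervals $E^{j_0},\dots,E^{j_1}$ share one instance $h^*$. Next, for $j_0<i\le j<j_1$,
$$y(E^i,E^{j+1})\le\bar h(E^{j+1})-\bar h(E^{i-1}).\tag{6.4}$$
This is clear for the first term in the definition of $y$, and also for the second term when $E^{i-1}=E^i_+$. When $E^{i-1}=E^i_-$, the interval $[\min E^i_+,\max E^{j+1}]$ lies in $Y$, and the second term is zero.

Split $[j_0,j_1]$ into at most three intervals according to whether $\bar h(E^j)$ lies in $(2,3]$, $(3,4]$ or $(4,5]$. By (6.2) and (6.4), each of them is free for $h^*$ once its two endpoints are removed. So (R3) gives positive weight to at most $3(K_k+2)$ points of $Y$. The same argument applies to (R4), where the range of scales is finite because $0\notin Y$.

Altogether, $Y$ contains at most $19+6(K_k+2)$ points of positive weight. This completes the induction. □
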